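# ON THE NECESSITY OF ABSOLUTE CONTINUITY FOR POINTWISE CONVERGENCE OF KERNEL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\hat f_n$ be the kernel estimate, with kernel $K$ and bandwidth $h_n$, computed from a sample of an arbitrary distribution $F$ on $R^p$. By theorems of Schuster, Chen and Cheng, uniform convergence of $\hat f_n$ forces $F$ to have a density. We ask whether convergence in probability at each point is enough. For radial kernels of either sign, under a weighted bounded variation condition and with regular bandwidths, we give a necessary and sufficient condition. A singular part can go undetected exactly when $K(0)=0$, or when, for some $1\le k<p$, the integral of $K$ over a $k$-dimensional subspace vanishes and $nh_n^{2p-k}\to\infty$. Every undetected singular part is a sum of rectifiable measures of these integer dimensions. We also prove that nonvanishing of all subspace integrals is sufficient for a class of analytic kernels and for smooth, decaying kernels on the line, without symmetry.

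---

Let $X_1,X_2,\dots$ be independent observations from a distribution $F$ on $R^p$, about which nothing is assumed. Given a kernel $K$ with $\int K=1$ and bandwidths $h_n\to0$, put

$$\hat f_n(x)=\frac1{nh_n^p}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big).\tag1$$

Does the convergence of $\hat f_n$ show that there was a density to estimate? For uniform convergence, Schuster [1] and Chen Xiru (see [2]) answered yes when $p=1$, under regularity conditions. Cheng [2] proved that, for every bounded integrable $K$ on $R^p$ and $nh_n^p\to\infty$, an almost sure uniform limit of $\hat f_n$ is a uniformly continuous density of $F$. His proof integrates the limit over intervals, and so depends on uniformity.

Here we assume only that, at each point $x$ separately, there is a finite number $g(x)$ with

$$\hat f_n(x)\to g(x)\quad\text{in probability.}\tag2$$

We say that $(K,h_n)$ has the *converse property* if, whenever (2) holds at every $x\in R^p$, the distribution $F$ is absolutely continuous with density $g$.

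If $K\ge0$ and $K$ is bounded away from zero near the origin, the question reduces to the classical fact that a singular measure has infinite derivative at almost all of its own points. But Cheng allows $K$ to change sign, as kernels of higher order must, and then the contribution of a singular part may cancel. The converses of Fatou's theorem due to Loomis [3] and Rudin [4] concern positive kernels and do not address this cancellation.

The problem turns out to be geometric. It is related to the theorems of Marstrand [5] and Preiss [6], by which a measure with positive and finite $s$-dimensional density has integer dimension and is rectifiable. The closest results for signed kernels that we know are those of Tolsa and Toro [7], for the kernel comparing two concentric balls, and of Jaye and Merchán [8], for odd kernels. There the dimension is prescribed and density bounds in that dimension are assumed. We have neither, and must extract both from (2).

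We use the following conditions.

**(R)** $\int K=1$ and $K(x)=\omega([\,|x|,\infty))$, where $\omega$ is a signed measure on $(0,\infty)$ with $\int(u^{-\delta}+u^p)\,d|\omega|(u)<\infty$ for some $\delta>0$.

**(B)** $h_n\downarrow0$, $\ nh_n^p\to\infty$, and $h_n/h_{n+1}=1+O(1/n)$.

Here $|x|$ is the Euclidean norm. Condition (R) covers the uniform kernel on a closed ball, all compactly supported radial Lipschitz kernels, and the Gaussian kernel with its radial versions of higher order. Condition (B) covers $h_n=cn^{-a}$ with $0<a<1/p$.

Let $I_k$ be the integral of $K$ over a $k$-dimensional linear subspace, with $I_0=K(0)$. Let $\Lambda$ be the set of $k\in\{0,\dots,p-1\}$ such that

$$I_k=0\qquad\text{and, if }k\ge1,\qquad nh_n^{2p-k}\to\infty .$$

A measure is *$k$-rectifiable* if it is absolutely continuous with respect to $k$-dimensional Hausdorff measure and is carried by countably many Lipschitz images of $R^k$. For $k=0$ this means that it is purely atomic.

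**Theorem 1.** *Assume* (R) *and* (B). *Then $(K,h_n)$ has the converse property if and only if $\Lambda$ is empty. More precisely:*

(i) *If $\Lambda$ is empty and* (2) *holds for $F$-almost all $x$, then $F$ is absolutely continuous.*

(ii) *For each $k\in\Lambda$ there is a compactly supported $F$, with a nonzero $k$-rectifiable singular part, such that* (2) *holds at every $x$. The convergence at each $x$ is almost sure if $k=0$ or $nh_n^{2p-k}/\log n\to\infty$.*

The second theorem describes what can go undetected.

**Theorem 2.** *Assume* (R), *and let $E$ be a Borel set of Lebesgue measure zero.*

(i) *If $\mu$ is a finite measure and*
$$\limsup_{r\to0}\ r^{-p}\Big|\int K\Big(\frac{x-y}r\Big)d\mu(y)\Big|<\infty\qquad\text{for all }x\in E,$$
*then $\mu|_E$ is a sum of $k$-rectifiable measures over those $k<p$ for which $I_k=0$.*

(ii) *If* (B) *holds and* (2) *holds for all $x\in E$, then $F|_E$ is a sum of $k$-rectifiable measures over $k\in\Lambda$.*

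As an example, let $\phi$ be the standard normal density, let $0\le s<p$, and let $K$ be the multiple of $2^{-s}\phi(x/2)-\phi(x)$ with integral one. This kernel cancels any mass distribution that is multiplied by $2^s$ when the radius is doubled. Nevertheless, for $h_n=n^{-a}$ with $0<a<1/p$, the converse property fails exactly when $s=0$, or when $s$ is a positive integer and $a<1/(2p-s)$.

The third theorem allows more general bandwidths and kernels without symmetry.

**Theorem 3.** *Let $h_n\to0$, $h_{n+1}/h_n\to1$ and $nh_n^p\to\infty$. Let $K$ be continuous, with $\int K=1$ and $|K(x)|\le C(1+|x|)^{-p-\delta}$ for some $\delta>0$. Assume one of the following:*

(a) *$K$ satisfies* (R);

(b) *$|D^\alpha K(x)|\le C^{|\alpha|+1}\alpha!\,(1+|x|)^{-p-\delta}$ for all multi-indices $\alpha$;*

(c) *$p=1$, $K\in C^2$, and $|K(x)|+|K'(x)|+|K''(x)|\le C(1+|x|)^{-3}$.*

*If $K(0)\neq0$ and $\int_VK\ne0$ for every nonzero linear subspace $V$, then $(K,h_n)$ has the converse property. For $p=1$ the condition $K(0)\ne0$ is necessary and sufficient.*

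Condition (b) holds for any polynomial times a Gaussian, and hence for the Gaussian-based product kernels of higher order.

The proofs rest on six lemmas. We continue a Mellin transform of the mass of balls meromorphically. The arguments of Landau and of Wiener and Ikehara then give a dimension, and show that the mass oscillates almost periodically in $\log r$. Comparing different centres removes the oscillation and makes the dimension an integer. In that step we borrow from Kirchheim and Preiss [9] the use of an analytic Gaussian convolution.

Throughout, $B(x,r)$ is the closed ball, $v_k$ is the volume of the unit ball of $R^k$, and we often write $h$ for $h_n$. Put
$$A_\mu(x,r)=\int K\Big(\frac{x-y}r\Big)d\mu(y).$$
Under (R), put $N(z)=\int u^z\,d\omega(u)$ for $-\delta\le\operatorname{Re}z\le p$. By Fubini's theorem,

$$A_\mu(x,r)=\int\mu(B(x,ru))\,d\omega(u),\qquad I_k=v_kN(k),\qquad N(p)=1/v_p.\tag3$$

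Let $\mu_{x,r}(G)=\mu(x+rG)$. The set $\operatorname{Tan}(\mu,x)$ of tangent measures consists of the nonzero Radon measures that are vague limits of $b_i\mu_{x,r_i}$ with $b_i>0$ and $r_i\to0$. We quote three facts about a Radon measure $\mu$ on $R^p$.

**(F1)** (Differentiation of measures [10, Chapter 2].) For a Borel set $E$ and $\mu$-almost all $x\in E$, $\mu(B(x,r)\setminus E)=o(\mu(B(x,r)))$ as $r\to0$. If $E$ is Lebesgue null, then also $\mu(B(x,r))/r^p\to\infty$ for $\mu$-almost all $x\in E$.

**(F2)** (Preiss; see [10, Theorem 14.16].) For $\mu$-almost all $x$, if $\nu\in\operatorname{Tan}(\mu,x)$ and $y\in\operatorname{spt}\nu$, then $\nu_{y,1}\in\operatorname{Tan}(\mu,x)$ and $\operatorname{Tan}(\nu,y)\subset\operatorname{Tan}(\mu,x)$.

**(F3)** (Preiss's theorem on exact density functions and his rectifiability theorem [6]; see [11, §5.4].) Let $\mu\ne0$, and let $k\ge1$ and $j\ge0$ be integers. Suppose that $\mu(B(x,r))/(r^k\log^j(1/r))$ has a positive finite limit as $r\to0$ for $\mu$-almost all $x$. Then $j=0$ and $\mu$ is $k$-rectifiable.

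Only the rectifiability in Theorem 2 uses (F3).

**Lemma 1.** *Let $K$ be bounded and $nh^p\to\infty$. If* (2) *holds at $x$, then*

$$h^{-p}A_F(x,h)\to g(x),\qquad \frac1{nh^{2p}}\int K^2\Big(\frac{x-y}h\Big)dF(y)\to0.\tag4$$

*Proof.* Let $T_n$ be the difference of $\hat f_n(x)$ and an independent copy, so that $T_n\to0$ in probability. It is a sum of independent symmetric variables bounded by $\varepsilon_n=2\sup|K|/(nh^p)\to0$. With $\sigma_n^2=\mathbb ET_n^2$, we have $\mathbb ET_n^4\le3\sigma_n^4+\varepsilon_n^2\sigma_n^2$.

If $\sigma_n$ stayed away from zero along a subsequence, the Paley–Zygmund inequality would eventually give $P(T_n^2>\sigma_n^2/2)\ge1/16$ along it, which is impossible. Hence $\operatorname{Var}\hat f_n(x)\to0$, and so $\mathbb E\hat f_n(x)\to g(x)$. This is the first assertion. The second expression in (4) equals $\operatorname{Var}\hat f_n(x)+n^{-1}(\mathbb E\hat f_n(x))^2$. ∎

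All kernels in our theorems have an integrable, radially decreasing majorant. So if $F$ has a density $f$, then $h^{-p}A_F(x,h)\to f(x)$ almost everywhere [12, Chapter III, §2]. By Lemma 1, to establish the converse property it is therefore enough to prove absolute continuity.

Let $\Psi$ be the set of nonnegative Schwartz functions $\psi$ on $R$ such that $\int\psi=1$ and $\hat\psi(\tau)=\int\psi(t)e^{-i\tau t}dt$ has compact support. It is nonempty and closed under $\psi\mapsto\lambda\psi(\lambda\,\cdot)$ for $\lambda>0$, so it contains an approximate identity.

**Lemma 2.** *Assume* (R). *Let $\mu$ be finite, fix $x$, and write $M(r)=\mu(B(x,r))$. Suppose that $M(r)\to0$ and $M(r)/r^p\to\infty$ as $r\to0$, and that*

$$\int_0^\rho|A_\mu(x,r)|\frac{dr}r=O(\rho^p)\qquad(\rho\to0).\tag5$$

*Then there are $s\in(0,p)$ with $N(s)=0$, an integer $j\ge0$, and numbers $c_\tau$, $\tau\in R$, with the following properties. We have $c_0>0$, and each bounded interval contains only finitely many $\tau$ with $c_\tau\ne0$. The function $D(t)=e^{st}M(e^{-t})1_{\{t\ge0\}}$ satisfies*

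$$C^{-1}t^j\le D(t)\le Ct^j\quad\text{for large }t,\tag6$$

$$t^{-j}(D*\psi)(t)-\sum_\tau c_\tau\hat\psi(\tau)e^{i\tau t}\to0\quad\text{as }t\to\infty,\text{ for every }\psi\in\Psi.\tag7$$

*Proof.* Let $Z(z)=\int_0^1M(r)r^{-z-1}dr$, and let $s\in[0,\infty]$ be its abscissa of convergence, so that the integral converges for $\operatorname{Re}z<s$. For $-\delta<\operatorname{Re}z<0$, formula (3) gives

$$N(z)Z(z)=\int_0^1A_\mu(x,r)r^{-z-1}dr-\int d\omega(u)\int_1^uM(t)\Big(\frac ut\Big)^z\frac{dt}t.\tag8$$

Write $\sigma=\operatorname{Re}z$. The inner integral in the last term is bounded in modulus by $\mu(R^p)\,|u^\sigma-1|/|\sigma|$, read as a limit at $\sigma=0$. This is at most $C(u^{-\delta}+u^p)$ for $-\delta\le\sigma\le p$. So the last term is bounded and holomorphic in the strip $-\delta<\sigma<p$. By (5) and summation over dyadic intervals, the first term on the right is holomorphic in this strip and is $O(1/(p-\sigma))$. The function $N$ is holomorphic in the strip and continuous on its closure, and $N(p)\ne0$. Thus (8) continues $Z$ meromorphically to $\sigma<p$, with poles only at zeros of $N$.

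If $s\ge p$, then $(p-\sigma)Z(\sigma)$ is bounded as $\sigma\uparrow p$, which contradicts $M(r)/r^p\to\infty$. So $s<p$. By Landau's theorem [13, Chapter II, §5], the Laplace transform of a nonnegative function is singular at its abscissa of convergence. Hence $s$ is a pole, of order $j+1$ say, and $N(s)=0$. Since $M(0+)=0$, we have $\sigma Z(\sigma)\to0$ as $\sigma\uparrow0$. Therefore $0$ is not a pole, and $s>0$.

For $\operatorname{Re}w>0$, put $L(w)=\int D(t)e^{-wt}dt=Z(s-w)$. Because $|L(\varepsilon+i\tau)|\le L(\varepsilon)$, all poles of $L$ on the imaginary axis have order at most $j+1$. Define
$$c_\tau=\frac1{j!}\lim_{w\to i\tau}(w-i\tau)^{j+1}L(w).$$
Then $c_0>0$, and $c_\tau\ne0$ only if $i\tau$ is a pole.

Fix $\psi\in\Psi$ with $\hat\psi$ supported in $[-T,T]$. Let
$$\Pi(t)=1_{\{t\ge0\}}\sum_{|\tau|\le T}\sum_{l=0}^jb_{\tau l}\,t^le^{i\tau t}$$
be the function whose Laplace transform is the sum of the principal parts of $L$ at its poles in $i[-T,T]$. Then $b_{\tau j}=c_\tau$, and the Laplace transform $L_1$ of $D-\Pi$ is holomorphic near that segment. For $\varepsilon>0$,

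$$\int(D-\Pi)(a)e^{-\varepsilon a}\psi(t-a)\,da=\frac1{2\pi}\int L_1(\varepsilon+i\tau)\hat\psi(\tau)e^{i\tau t}d\tau .$$

Let $\varepsilon\to0$, using monotone convergence for $D$ and dominated convergence for $\Pi$. The Riemann–Lebesgue lemma then gives $(D-\Pi)*\psi(t)\to0$ as $t\to\infty$, which proves (7).

Since $M$ is nondecreasing,

$$D(t)\le e^{sa}D(t-a)\qquad(0\le a\le t).\tag9$$

Hence $D(t)\int_0^1\psi\le e^s(D*\psi)(t)$ for $t\ge1$. Here $\int_0^1\psi>0$ because $\psi$ is analytic, and the upper bound in (6) follows.

For the lower bound, take the support of $\hat\psi$ so small that (7) reads $(D*\psi)(t)\sim c_0t^j$. By the upper bound, there is $R$ such that the part of $\int D(t-a)\psi(a)da$ with $|a|>R$ is at most $c_0t^j/4$ for large $t$. Then $D(t-a)\ge c_0t^j/2$ for some $|a|\le R$, and (9) gives $D(t-R)\ge e^{-2sR}c_0t^j/2$. ∎

**Lemma 3.** *Let $\mu$ be a Radon measure with $\mu(B(0,R))=O(R^p)$ as $R\to\infty$, and let $E$ be a Lebesgue null Borel set with $\mu(E)>0$. Then there are $x\in E$, $r_i\to0$ and $\nu\ne0$ such that, with $\nu_i=\mu_{x,r_i}/\mu(B(x,r_i))$:*

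(i) *$\nu_i\to\nu$ vaguely, and $r_i^p/\mu(B(x,r_i))\to0$;*

(ii) *$\nu_i(B(0,R))\le2R^p$ and $\nu(B(0,R))\le2R^p$ for $R\ge1$;*

(iii) *every $y\in\operatorname{spt}\nu$ is the limit of points $y_i$ with $x+r_iy_i\in E$.*

*Proof.* Take $x\in E$ satisfying both assertions of (F1). The function $\theta(r)=\mu(B(x,r))/r^p$ is bounded on each $[1/i,\infty)$ and tends to infinity at $0$. Choose $r_i\ge1/i$ with $\theta(r_i)\ge\frac12\sup_{r\ge1/i}\theta(r)$. Then $\theta(r_i)\to\infty$, $r_i\to0$, and $\nu_i$ satisfies (ii). A subsequence converges to a measure $\nu$ satisfying (ii) and $\nu(B(0,1))\ge1$.

By (F1) and (ii), the $\nu_i$-measure of $B(0,R)\setminus r_i^{-1}(E-x)$ tends to zero for each $R$. So every open ball centred in $\operatorname{spt}\nu$ meets $r_i^{-1}(E-x)$ for all large $i$. This gives (iii). ∎

**Lemma 4.** *Let $\mu\neq0$ satisfy the growth condition of Lemma 3 and be supported in a linear subspace $V\ne\{0\}$. Suppose that a real analytic function $\Phi\not\equiv0$ on $V$ vanishes on $\operatorname{spt}\mu$. Then Lemma 3 can be applied with a set $E\subset\operatorname{spt}\mu$ for which the resulting $\nu$ is supported in a proper linear subspace of $V$.*

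*Proof.* At each $y\in\operatorname{spt}\mu$, consider a nonvanishing derivative of $\Phi$ of least order. It yields a multi-index $\alpha$ with $D^\alpha\Phi(y)=0$ and $\nabla D^\alpha\Phi(y)\ne0$. For some $\alpha$, the set $E$ of $y\in\operatorname{spt}\mu$ with these two properties has positive $\mu$-measure. It lies in a smooth hypersurface of $V$, so it is Lebesgue null. By Lemma 3(iii), $\operatorname{spt}\nu$ lies in the tangent space of that hypersurface at $x$. ∎

**Lemma 5.** *Assume* (R). *Let $\mu$ be finite, let $E$ be a Lebesgue null Borel set, and let* (5) *hold at every $x\in E$. Then for $\mu$-almost all $x\in E$, either $x$ is an atom and $I_0=0$, or*

$$\mu(B(x,r))\sim c\,r^k\log^j(1/r)\qquad(r\to0)\tag{10}$$

*for some $c\in(0,\infty)$ and integers $j\ge0$, $1\le k<p$, with $I_k=0$.*

*Proof.* By (3), $A_\mu(x,r)\to K(0)\mu(\{x\})$ as $r\to0$. So (5) at an atom forces $I_0=0$. Now fix a point $x\in E$ that is not an atom and at which (F1) and (F2) hold. Take $s,j,c_\tau,D$ from Lemma 2.

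*Step 1. Tangent measures have almost periodic profiles.* For $\nu=\lim b_i\mu_{x,r_i}\in\operatorname{Tan}(\mu,x)$, put
$$D_\nu(a)=e^{sa}\nu(B(0,e^{-a})),\qquad t_i=\log(1/r_i),\qquad\gamma_i=b_ir_i^st_i^j.$$
For all but countably many $a\in R$,
$$D_\nu(a)=\lim_i\gamma_i\,t_i^{-j}D(t_i+a).$$
Since $\nu$ is nonzero and locally finite, (6) lets us pass to a subsequence with $\gamma_i\to\gamma\in(0,\infty)$. It follows that $D_\nu$ is bounded, that is, $\nu(B(0,R))\le CR^s$ for all $R>0$. Conversely, for any $r_i\to0$, the choice $\gamma_i=1$ gives a tangent measure along a subsequence, again by (6).

We have $t_i^{-j}D(t_i+a)\le C(1+|a|)^j$. Dominated convergence and (7) therefore give

$$(D_\nu*\psi)(a)=\gamma\lim_i\sum_\tau c_\tau\hat\psi(\tau)e^{i\tau t_i}e^{i\tau a}\qquad(\psi\in\Psi).\tag{11}$$

So $D_\nu*\psi$ is a trigonometric polynomial, and its coefficient at the frequency $\tau$ has modulus $\gamma|c_\tau\hat\psi(\tau)|$.

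*Step 2. The profile does not depend on the centre.* Let $y\in\operatorname{spt}\nu$ and $\nu'=\nu_{y,1}$. By (F2), Step 1 applies to $\nu'$. Fix $\varepsilon>0$. For all sufficiently negative $a$, both $B(y,e^{-a})$ and $B(0,e^{-a})$ lie between $B(0,e^{-a-\varepsilon})$ and $B(0,e^{-a+\varepsilon})$. For such $a$,
$$|D_{\nu'}(a)-D_\nu(a)|\le G_\varepsilon(a):=e^{s\varepsilon}D_\nu(a-\varepsilon)-e^{-s\varepsilon}D_\nu(a+\varepsilon).$$
The function $G_\varepsilon$ is nonnegative on all of $R$, and $D_{\nu'}-D_\nu$ is bounded. Hence
$$\limsup_{a\to-\infty}|(D_{\nu'}-D_\nu)*\psi(a)|\le\sup(G_\varepsilon*\psi)\le\|D_\nu\|_\infty\big\|e^{s\varepsilon}\psi(\cdot-\varepsilon)-e^{-s\varepsilon}\psi(\cdot+\varepsilon)\big\|_1 .$$
The right side tends to zero with $\varepsilon$.

A trigonometric polynomial that tends to zero at $-\infty$ vanishes identically. Thus $(D_{\nu'}-D_\nu)*\psi=0$ for all $\psi\in\Psi$, and $\nu(B(y,r))=\nu(B(0,r))$ for almost all $r$. In particular, the real analytic function
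$$\Phi_\nu(y)=\int e^{-|y-w|^2}d\nu(w)-\int e^{-|w|^2}d\nu(w)$$
vanishes on $\operatorname{spt}\nu$.

*Step 3. Some tangent measure is flat.* Choose $\nu\in\operatorname{Tan}(\mu,x)$ supported in a linear subspace $V$ of the least possible dimension $k$. Since $s>0$, we have $\nu(\{0\})=0$, so $k\ge1$. If $\Phi_\nu\not\equiv0$ on $V$, then Lemma 4 and (F2) contradict the choice of $k$. So the convolution on $V$ of $\nu$ with a Gaussian is constant. Taking Fourier transforms of tempered distributions on $V$, we find that $\nu$ is a multiple of Lebesgue measure on $V$.

Now $D_\nu(a)$ is a positive multiple of $e^{(s-k)a}$, and it is bounded. Hence $s=k$, so $1\le k<p$ and $I_k=v_kN(s)=0$. Moreover $D_\nu$ is constant. Applying (11) with $\hat\psi(\tau)\ne0$ shows that $c_\tau=0$ for every $\tau\ne0$.

*Step 4. Conclusion.* Let $r_i\to0$ be arbitrary. Take $\gamma_i=1$ and pass to a subsequence with limit $\nu$. By (11), $D_\nu*\psi=c_0$ for all $\psi\in\Psi$. So $\nu(B(0,R))=c_0R^k$ for all $R$, and $\nu$ does not charge the unit sphere. Hence $\mu(B(x,r_i))/(r_i^kt_i^j)\to c_0$ along the subsequence. This proves (10). ∎

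The last lemma supplies the examples. In high codimension, curvature and edges leave terms between $r^k$ and $r^p$ in the mass of a ball. We remove them by surrounding the singular part with a suitable density.

**Lemma 6.** *For each $1\le k<p$ there is a finite, compactly supported measure $\mu$ with a nonzero $k$-rectifiable singular part such that, for every $x\in R^p$,*

$$\mu(B(x,r))=a(x)r^k+b(x)r^p+o(r^p)\qquad(r\to0).\tag{12}$$

*Proof.* Put $m=p-k$. Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ near $0$, and of small support.

*The case $k\ge2$.* Let $\sigma$ be surface measure on the unit sphere $S$ of $R^{k+1}\subset R^p$. For $x\in S$ and small $\rho$,
$$\sigma(B(x,\rho))=kv_k\int_0^\rho t^{k-1}(1-t^2/4)^{(k-2)/2}dt=\rho^kP(\rho^2).$$
Here $P$ is analytic near $0$ and $P(0)=v_k$. It is constant if $k=2$, and $P'(0)<0$ if $k\ge3$. If $k=2$ or $m\le2$, take $\mu=\sigma$.

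Otherwise use coordinates $y=((1+w_1)\theta,w_2,\dots,w_m)$ near $S$, with $\theta\in S$ and $w\in R^m$. Then $dy=(1+w_1)^kd\sigma(\theta)\,dw$, and for $x\in S$,
$$|y-x|^2=(1+w_1)|\theta-x|^2+|w|^2 .$$
Integrating first in $\theta$ and then rescaling $w$, we get, for $l\ge2$ and small $r$,
$$\int_{B(x,r)}|w|^{l-m}dy=r^{k+l}Q_l(r),$$
where
$$Q_l(r)=\int_{|w|\le1}\big[(1-|w|^2)(1+rw_1)\big]^{k/2}\,P\Big(\frac{r^2(1-|w|^2)}{1+rw_1}\Big)|w|^{l-m}dw .$$
Each $Q_l$ is analytic near $0$, and $Q_l(0)>0$. We can therefore choose $\alpha_2,\dots,\alpha_{m-1}$ successively so that
$$P(r^2)+\sum_{l=2}^{m-1}\alpha_lr^lQ_l(r)=v_k+O(r^m).$$
The first coefficient is $\alpha_2=-P'(0)/Q_2(0)>0$. So $\varphi(y)=\chi(|w|)\sum_l\alpha_l|w|^{l-m}$ is nonnegative if the support of $\chi$ is small enough. The measure $\mu=\sigma+\varphi\,dy$ satisfies (12) on $S$ by construction. It satisfies (12) off $S$, with $a(x)=0$, because $\varphi$ is continuous there.

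*The case $k=1$.* Write $y=(t,w)\in R\times R^m$, and let $\sigma$ be the measure $(1-t^2)dt$ on $S=[-1,1]\times\{0\}$. Put
$$\varphi_1(y)=\alpha|w|^{2-m}\chi(|w|)1_{\{|t|<1\}},\qquad\text{where }\ \alpha\int_{B(0,1)}|w|^{2-m}dy=\tfrac23 .$$
For small $r$, the measure $\sigma+\varphi_1dy$ gives the ball of radius $r$ about $(t,0)$, $|t|<1$, the mass
$$2(1-t^2)r-\tfrac23r^3+\tfrac23r^3=2(1-t^2)r.$$
It gives the ball about either endpoint $e_\pm=(\pm1,0)$ the mass $r^2-\frac13r^3+\frac13r^3=r^2$. Now add the density
$$\varphi_2(y)=\sum_\pm\frac{(1-2|y-e_\pm|)_+}{pv_p|y-e_\pm|^{p-1}} .$$
It gives $B(e_\pm,r)$ the mass $r-r^2$, and it is continuous away from $e_\pm$. So $\mu=\sigma+(\varphi_1+\varphi_2)dy$ satisfies (12) on $S$. Near any point off $S$, $\varphi_1$ is a continuous function, or a continuous function times the indicator of a half-space. Hence (12) holds there too. ∎

**Proof of Theorem 2.** (i) The hypothesis implies (5) on $E$. Let $E_{kj}$ be the Borel set of points of $E$ at which (10) holds for some $c\in(0,\infty)$. By Lemma 5, $\mu|_E$ is carried by the sets $E_{kj}$ with $1\le k<p$ and $I_k=0$, together with its atoms, which can occur only if $I_0=0$. By (F1), the restriction of $\mu$ to $E_{kj}$ satisfies (10) at almost all of its points. By (F3), it is zero for $j\ge1$ and $k$-rectifiable for $j=0$.

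(ii) Fix $x\in E$. We first verify (5). Lemma 1 gives $|A_F(x,h_n)|\le C_xh_n^p$. By (3), the function $r\mapsto A_F(x,r)$ has total variation at most $|\omega|((0,\infty))$. Let $w_n$ be its variation on $[h_{n+1},h_n]$, and let $\ell_n=\log(h_n/h_{n+1})$. By (B), $\ell_n\le Ch_n^p$ and the ratios $h_n/h_{n+1}$ are bounded. Therefore

$$\int_0^{h_m}|A_F(x,r)|\frac{dr}r\le\sum_{n\ge m}\ell_n(C_xh_n^p+w_n)\le C_x'\int_0^{h_m}r^{p-1}dr+Ch_m^p\sum_nw_n=O(h_m^p).$$

Since the ratios are bounded, this proves (5), and Lemma 5 applies.

Suppose that (10) holds for $F$ at some $x\in E$, with $k\ge1$. The radial profile of $K$ is left continuous and not identically zero on $(0,\infty)$. So $|K(y)|\ge\eta>0$ on some shell $0<u_1<|y|\le u_2$. For small $h$, (10) gives
$$\int K^2\Big(\frac{x-y}h\Big)dF(y)\ge\eta^2\big[F(B(x,u_2h))-F(B(x,u_1h))\big]\ge c'h^k$$
with $c'>0$. By (4), $nh_n^{2p-k}\to\infty$. Thus

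$$\text{for $F$-almost all $x\in E$, the dimension given by Lemma 5 belongs to }\Lambda,\tag{13}$$

where atoms count as dimension $0$. Rectifiability follows as in (i). ∎

**Proof of Theorem 1.** (i) Choose a Lebesgue null Borel set $E$ which carries the singular part of $F$ and on which (2) holds. Since $\Lambda$ is empty, (13) gives $F(E)=0$. The converse property follows from the remark after Lemma 1.

(ii) If $k=0$, let $F$ be the unit mass at the origin. Then $\hat f_n(x)=h^{-p}K(x/h)$. This is zero at $x=0$. It tends to zero elsewhere, because (R) implies $K(y)=o(|y|^{-p})$ as $|y|\to\infty$.

If $k\ge1$, let $F$ be the measure of Lemma 6, normalized to have mass one. Fix $x$ and write $F(B(x,r))=ar^k+r^p\beta(r)$ according to (12). Then $\beta$ is bounded on $(0,\infty)$ and has a limit $b$ at $0$. Since $N(k)=0$, formula (3) gives
$$\mathbb E\hat f_n(x)=\int u^p\beta(hu)\,d\omega(u)\to b/v_p .$$
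Also $F(B(x,r))\le C_xr^k$ for all $r$, so
$$\operatorname{Var}\hat f_n(x)\le\frac{\sup|K|}{nh^{2p}}\int F(B(x,hu))\,d|\omega|(u)\le\frac{C_x'}{nh^{2p-k}}\to0 .$$
This proves (2). The summands of $\hat f_n(x)$ are bounded by $\sup|K|/(nh^p)$, so Bernstein's inequality gives
$$P(|\hat f_n(x)-\mathbb E\hat f_n(x)|>\varepsilon)\le2\exp(-c_{x,\varepsilon}\,nh^{2p-k}).$$
The assertion on almost sure convergence follows from the Borel–Cantelli lemma. ∎

**Proof of Theorem 3.** Call a Radon measure $\nu\ne0$ *invisible* if $\nu(B(0,R))=O(R^p)$ as $R\to\infty$ and
$$A_\nu(y,r)=0\qquad\text{for all }y\in\operatorname{spt}\nu,\ r>0 .$$

Suppose that (2) holds everywhere and that $F$ has a nonzero singular part. By Lemma 1, there are a constant $C$ and a Lebesgue null Borel set $E$ with $F(E)>0$ such that $|A_F(x,h_n)|\le Ch_n^p$ for all $n$ and all $x\in E$. Apply Lemma 3 to $F$ and $E$.

Given $y\in\operatorname{spt}\nu$ and $r>0$, take $y_i$ as in Lemma 3(iii). Since $h_n\to0$ and $h_{n+1}/h_n\to1$, there are $n_i$ with $\rho_i=h_{n_i}/r_i\to r$. Then
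$$A_{\nu_i}(y_i,\rho_i)=\frac{A_F(x+r_iy_i,h_{n_i})}{F(B(x,r_i))}\to0 .$$
The left side tends to $A_\nu(y,r)$, because $K$ is continuous and the tails of the integrals are uniformly small by Lemma 3(ii) and the decay of $K$. So an invisible measure exists. The same argument, with $\rho_i=r$, shows that Lemma 3 applied to an invisible measure and a subset of its support produces an invisible measure. We now derive a contradiction in each case.

(a) Let $\nu$ be invisible, and let $\mu$ be its restriction to an open ball $U$ of positive measure. By the decay of $K$, we have $A_\mu(y,r)=O(r^{p+\delta})$ as $r\to0$ for each $y\in U\cap\operatorname{spt}\nu$. By (3) and Lebesgue's differentiation theorem, $r^{-p}A_\mu(y,r)$ tends almost everywhere to the density of the absolutely continuous part of $\mu$. Hence $\mu$ is singular. Lemma 5 now gives $I_k=0$ for some $k<p$, contrary to the hypothesis.

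(b) Choose an invisible $\nu$ supported in a linear subspace $V$ of the least possible dimension $k$. Since $K(0)\ne0$, we have $k\ge1$. For each $r$, the function $A_\nu(\cdot,r)$ is real analytic by (b). By Lemma 4 and the minimality of $k$, it vanishes on all of $V$. So for every continuous $\varphi$ of compact support on $V$,
$$0=r^{-k}\int_V\varphi(y)A_\nu(y,r)\,dy=\int\Big[\int_VK(v)\varphi(w+rv)\,dv\Big]d\nu(w).$$
For $r\le1$ the bracket is bounded in modulus by $C(1+|w|)^{-p-\delta}$, and it tends to $\varphi(w)\int_VK$ as $r\to0$. Hence $\int_VK\cdot\int\varphi\,d\nu=0$ for all $\varphi$, a contradiction.

(c) Let $\nu$ be invisible. Since $A_\nu(y,r)\to K(0)\nu(\{y\})$ as $r\to0$, the measure $\nu$ has no atoms. So its support has no isolated points, and the derivative of $A_\nu(\cdot,r)$ also vanishes on the support. Thus $\nu$ is invisible for $K'$ as well as for $K$. Put
$$J(x)=\int_0^\infty\big[a(u)K(x/u)+b(u)K'(x/u)\big]du,$$
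where
$$a(u)=\frac{K'(-u)-K'(u)}u,\qquad b(u)=\frac{K(u)-K(-u)}u .$$
We have $|a(u)|+|b(u)|\le C(1+u)^{-4}$. It follows that $J$ is continuous, that $J(x)=O(|x|^{-2})$, and, by Fubini's theorem, that $\nu$ is invisible for $J$. Moreover
$$\int J=\int_0^\infty ua(u)\,du=2K(0)\ne0.$$

Let $K_e$ and $K_o$ be the even and odd parts of $K$. The odd part of $J$ at $x>0$ is
$$2\int_0^\infty\big[K_o(u)K_e'(x/u)-K_e'(u)K_o(x/u)\big]\frac{du}u,$$
and this vanishes by the substitution $u\mapsto x/u$. So $J$ is even. Finally,
$$\int_0^\infty(t^{-1/2}+t)\,|dJ(t)|\le C\int_0^\infty(u^{-1/2}+u)(1+u)^{-4}du<\infty .$$
Hence $J/(2K(0))$ satisfies (R). Apply the argument of (a) to this kernel. It shows that a nonzero restriction of $\nu$ is singular and satisfies the hypotheses of Lemma 5. As $p=1$, that restriction is purely atomic, a contradiction.

If $K(0)=0$, the unit mass at the origin gives $\hat f_n(x)\to0$ for every $x$. This proves the last assertion. ∎

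**Note.** The condition $h_{n+1}/h_n\to1$ cannot be dropped from Theorem 3. Let $p=1$, and let $K$ be smooth, even and supported in $[-2,2]$, with $\int K=1$, $K(0)=1$ and $K(1)=-1$. Put $a_j=2^{-3^j}$, and let $F$ be the law of $\sum_{j\ge1}\varepsilon_ja_j$, where the $\varepsilon_j$ are independent and uniform on $\{0,1\}$.

Let $x\in\operatorname{spt}F$. Only points $y$ sharing the first $j-1$ digits of $x$ contribute to $A_F(x,a_j)$. They form two sets of equal mass, on which $|x-y|/a_j$ is within $2a_j^2$ of $0$ and of $1$ respectively. So $A_F(x,a_j)=O(a_j^2)$. Take $h_n=a_{j(n)}$, with $j(n)\to\infty$ so slowly that $nh_n^2/\log n\to\infty$. Hoeffding's inequality gives $\hat f_n(x)\to0$ almost surely, and off the support $\hat f_n(x)$ is eventually zero. Thus (2) holds everywhere, although $F$ is singular and $K(0)\ne0$.

For $p\ge2$, we have not determined whether the sufficient condition of Theorem 3 extends to all smooth kernels that are neither radial nor analytic.
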